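# Trading visits for dimensions in nonparametric mixed effects models with small measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression for sparse longitudinal data, within-subject correlation is usually exploited to improve constants. We show that, when the measurement error is small, it lowers the dimension in the rate of convergence, and we determine by how much. Each of $q$ subjects is seen at a fixed number $N\ge2$ of independent random times. The $k$ covariates, time included, follow a smooth subject-specific differential equation. The random effect is a function of time with $\beta$ derivatives, and the regression function has Hölder smoothness $\alpha\ge\ell=\min(N-1,\beta)$. Under bounds on the design density and a rank condition that holds at generic points, the pointwise minimax mean squared error without measurement error has order $q^{-2\alpha/(2\alpha+d)}$, with $q/\log q$ replacing $q$ in explicit boundary cases. The effective dimension $d\le k-1$ can be fractional. It is computed from $\ell$ and the Lie brackets of the covariate dynamics. If the covariates can move in all directions, then $d=\max(k-\ell,0)$, and for sufficiently smooth functions $k+2$ visits are necessary and sufficient for the parametric rate. A linear estimator attains these rates without knowledge of the dynamics. For error variance $\sigma^2\le1$ we find the minimax rate up to a logarithmic factor. The gain in rate disappears when $\sigma>0$ is fixed.

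*AMS subject classifications:* 62G08, 62C20, 62G15, 53C17

*Keywords:* Mixed effects models; Longitudinal data; Time-varying covariates; Curse of dimensionality; Minimax rates; Lie brackets

## 1. Introduction

Nonparametric mixed effects models describe repeated measurements by a population function and a smooth random deviation for each subject; see [24]. A basic question about them is how much the resulting correlation can help in estimating the population function. Lin and Carroll [15] found that their kernel estimating equations do best asymptotically when the correlation is ignored. Wang [23], Chen and Jin [7] and Chen et al. [6] constructed smoothers that make better use of it. González Manteiga et al. [9] compared three ways of combining kernel weights with the covariance matrix, in a model where the population function has several arguments and the random effect may depend on only some of them. For bounded numbers of visits, all these comparisons concern constants. The rate stays at the one for independent data, which for $q$ subjects, $k$ covariates and smoothness $\alpha$ is $q^{-2\alpha/(2\alpha+k)}$; see Stone [20].

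We consider the longitudinal case of the model in [9],

$$y_{ij}=m(\mathbf x_{ij})+v_i(t_{ij})+\varepsilon_{ij},\qquad \mathbf x_{ij}=(t_{ij},\mathbf w_i(t_{ij}))\in\mathbb R^k, \tag{1.1}$$

for $j=1,\dots,N$ and $i=1,\dots,q$. Here $t_{ij}$ is a visit time, $\mathbf w_i(\cdot)$ is the covariate path of subject $i$, $v_i$ is a smooth centered process, and $\varepsilon_{ij}$ is a measurement error with variance at most $\sigma^2$. Only the pairs $(\mathbf x_{ij},y_{ij})$ are observed.

When time is the only covariate, Cai and Yuan [4] obtained the minimax rate and Zhang and Wang [25] the corresponding theory for local linear smoothers. There the parametric rate requires the number of visits to grow like a power of $q$. Recent extensions include [17] for functional responses and [14] for multivariate covariates. The lower bounds in [4,14,17] rest on independent noise of fixed size. They leave open what happens when the response is measured accurately compared with the variation between subjects. The limiting case, with a smooth error process and no independent noise, goes back at least to Hart and Wehrly [10].

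We show that in this situation the rate is governed by the way the covariates move. Under the assumptions of Section 2, which include independent visit times, smooth covariate dynamics and sufficient smoothness of $m$, we obtain three results.

First, for $\sigma=0$ we find the exact minimax rate. Each direction in covariate space has a cost, namely the length of the Lie bracket of covariate velocities needed to produce it. The visits after the first, up to the number of derivatives of $v_i$, form a budget. Spending this budget on the cheapest directions removes them from the exponent of the rate. We also give the rate for every $\sigma\le1$, up to a logarithmic factor.

Second, we characterize when the curse of dimensionality disappears. If $\sigma=0$ and $m$ and $v_i$ are smooth enough, the rate $1/q$ is attainable exactly when $N\ge Q+2$, where $Q$ is the sum of the costs. Freely moving covariates need $k+2$ visits. The three covariates time, exposure and cumulative exposure need six.

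Third, we give a linear estimator that attains the error-free rate without knowing the dynamics, provided that $\sigma$ is zero or polynomially small. It comes with confidence intervals that are valid in finite samples and whose length has the optimal order.

The costs are classical in the analysis of vector fields; see [3,16,18]. Our main inequality is related to the Sobolev embeddings of that theory, and its proof uses an iteration in the manner of Campanato [5]. To our knowledge, the link with the number of visits and the resulting rates are new.

Section 2 gives the assumptions, the minimax rate and examples. Section 3 treats estimation and inference with unknown dynamics, and Section 4 concludes. All proofs are in the Appendix.

## 2. Minimax estimation of the population function

### 2.1. A model with time-varying covariates

Fix integers $k,N\ge2$ and $\beta\ge1$, a point $\mathbf x_0=(t_0,\mathbf w_0)$, and a real number $\alpha$ with

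$$\alpha\ge\ell:=\min(N-1,\beta). \tag{2.1}$$

In particular, (2.1) holds when $m$ is at least as smooth as the random effects. Let $\|g\|_\alpha$ be the Hölder norm. It bounds the derivatives of $g$ of orders $0,\dots,\lceil\alpha\rceil-1$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of highest order.

**A1.** The subjects are i.i.d. Within a subject, the $N$ visit times, the pair $(F_i,\mathbf w_i)$ in A2, the process $v_i$ and the $N$ errors are mutually independent. The times are unordered and have a common bounded density on $[0,1]$.

**A2.** The paths $\mathbf x_i(t)=(t,\mathbf w_i(t))$ stay in a fixed closed ball $\mathcal X$ and solve $\mathbf w_i'=F_i(t,\mathbf w_i)$. The random map $F_i$ is $C^\infty$ on $\mathcal X$, and it and each of its derivatives are bounded by nonrandom constants. Given $F_i$, the point $\mathbf x_{i1}$ has a density between two positive constants on a fixed open neighborhood $U$ of $\mathbf x_0$.

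**A3.** We have $\|m\|_\alpha\le1$ on $\mathcal X$. The process $v_i$ is centered, has $C^\beta$ paths, and satisfies $E\,v_i^{(p)}(t)^2\le1$ for all $t$ and $0\le p\le\beta$. The errors are centered with variance at most $\sigma^2$, where $0\le\sigma\le1$.

Assumption A2 imposes no parametric form. For example, it covers $\mathbf w_i(t)=\mathbf a_i+\mathbf u_i(t)$, where $\mathbf u_i$ is any bounded process with bounded derivatives and $\mathbf a_i$ is an independent intercept, uniform on a large enough ball. Here $F_i(t,\mathbf w)=\mathbf u_i'(t)$.

For a given law of the times and covariates, define

$$\mathcal R_q(\sigma)=\inf_{\widehat m}\ \sup\ E\{\widehat m-m(\mathbf x_0)\}^2 .$$

The infimum is over all estimators. The supremum is over all $m$ and all laws of the random effects and errors allowed by A3.

### 2.2. The effective dimension

The path of subject $i$ is an integral curve of the vector field $Y_i=\partial_t+F_i\cdot\nabla_{\mathbf w}$. Let $\Pi$ be the law of $Y_i$ and $\mathcal Y$ its support in the $C^\infty$ topology. Recall the bracket $[Y,Y']=YY'-Y'Y$. Let $\mathcal L_j(\mathbf x)\subset\mathbb R^k$ be spanned by the values at $\mathbf x$ of all iterated brackets of length at most $j$ of members of $\mathcal Y$. The fields themselves have length one. Put $\mathcal L_\infty=\bigcup_j\mathcal L_j$.

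**A4.** The dimension of $\mathcal L_\infty(\mathbf x)$ is constant near $\mathbf x_0$.

This dimension is lower semicontinuous. Hence A4 holds on an open dense set of points, and it holds whenever $\mathcal L_\infty(\mathbf x_0)=\mathbb R^k$. Define the *costs*

$$\omega_a=\min\{j:\dim\mathcal L_j(\mathbf x_0)\ge a\},\qquad a=1,\dots,k+1,$$

with $\min\emptyset=\infty$. Thus $1=\omega_1\le\dots\le\omega_k\le\omega_{k+1}=\infty$. Let $a^*$ be the largest index with $\omega_1+\dots+\omega_{a^*}\le\ell$. The *effective dimension* is

$$d=k-a^*-\frac{\ell-(\omega_1+\dots+\omega_{a^*})}{\omega_{a^*+1}}. \tag{2.2}$$

Set $\iota=1$ if $\omega_1+\dots+\omega_{a^*}=\ell$ and $\omega_{a^*}<\omega_{a^*+1}$, and set $\iota=0$ otherwise. Finally, let

$$\rho_q=\left(\frac{\log^\iota q}{q}\right)^{2\alpha/(2\alpha+d)}.$$

**Theorem 1.** *Assume A1–A4 and (2.1). There are constants $c,C>0$, not depending on $q\ge2$ or $\sigma$, such that*

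$$c\rho_q\le\mathcal R_q(0)\le C\rho_q$$

*and, for $0<\sigma\le1$,*

$$c\left\{\rho_q+\left(\frac{\sigma}{q\log^{\ell-1}(e/\sigma)}\right)^{\frac{2\alpha}{2\alpha+k}}\right\}\le\mathcal R_q(\sigma)\le C\left\{\rho_q+\left(\frac\sigma q\right)^{\frac{2\alpha}{2\alpha+k}}\right\}. \tag{2.3}$$

For fixed $\sigma>0$ this is Stone's rate, and every sequence $\sigma\to0$ gives a strictly faster one. Put $Q=\omega_1+\dots+\omega_k$. Since $d=\iota=0$ exactly when $\ell>Q$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 1, let $0\le\sigma\le q^{-k/(2\alpha)}$. Then $\mathcal R_q(\sigma)=O(1/q)$ if and only if $N\ge Q+2$ and $\beta\ge Q+1$.*

The mechanism can be described informally. If $\ell+1$ visits fall in a time window of length $h$, a difference of order $\ell$ reduces the random effect to size $h^\ell$. Such subjects are rarer by a factor $h^\ell$, but more informative by a factor $h^{-2\ell}$. By joining pieces of paths of different subjects, one travels a distance $h^{\omega_a}$ in direction $a$ in time $h$. Smoothness also permits averaging over a distance $r$ in any direction, with bias $r^\alpha$. Scale $h$ therefore contributes the variance

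$$\frac{h^\ell}{q\prod_a\max(h^{\omega_a},r)} .$$

The sum over dyadic $h\ge r$ has order $r^{-d}\log^\iota(1/r)/q$. The main work is to recover a point value from differences along flows that do not commute, while paying the bias only once.

**Remark 1.** An estimator that uses only responses within distance $r$ of $\mathbf x_0$ involves $O(qr^k)$ subjects on average. A random intercept alone then forces a maximal mean squared error of order at least $\min\{1,(qr^k)^{-1}\}$. Together with a bias of order $r^\alpha$, this gives Stone's rate, however the covariance matrix and the kernel weights are combined inside the window.

### 2.3. Three kinds of covariates

For *freely moving covariates*, the velocity $F_i(\mathbf x_0)$ has a nonsingular covariance matrix. Random intercepts and slopes are the simplest example. Then $\mathcal L_1(\mathbf x_0)=\mathbb R^k$, all $k$ costs equal one, and $d=\max(k-\ell,0)$. If $m$ and $v_i$ are twice differentiable, as for the local linear smoothers in [9], three error-free visits improve the rate from $q^{-4/(4+k)}$ to $q^{-4/(2+k)}$ for every $k\ge3$.

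*Baseline covariates* are constant in time and have infinite cost. With $k_0$ of them and $k_1$ freely moving ones, time included, $d=k_0+\max(k_1-\ell,0)$.

For *cumulative covariates*, let $w_1$ be an exposure with a nondegenerate random slope $b$, and let $w_2'=w_1$, with starting values satisfying A2. The fields $Y_b=\partial_t+b\,\partial_{w_1}+w_1\partial_{w_2}$ span a plane at each point, and $[Y_b,Y_{b'}]=(b-b')\partial_{w_2}$. The costs are $(1,1,2)$.

**Table 1.** Effective dimension for $k=3$ and $\alpha,\beta\ge N-1$. An asterisk marks $\iota=1$.

| Covariates besides time | Costs | $N=2$ | $N=3$ | $N=4$ | $N=5$ | $N=6$ |
|---|---|---|---|---|---|---|
| Two freely moving | $1,1,1$ | 2 | 1 | 0* | 0 | 0 |
| Exposure and cumulative exposure | $1,1,2$ | 2 | 1* | 1/2 | 0* | 0 |
| One freely moving, one baseline | $1,1,\infty$ | 2 | 1* | 1 | 1 | 1 |

## 3. Estimation and confidence intervals with unknown dynamics

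The infimum in $\mathcal R_q(\sigma)$ allows estimators that depend on the law of the covariates. We now construct one that uses only the data and $(\alpha,\ell,\sigma)$.

Keep the visits $j=1,\dots,\ell+1$ of each subject, and write $\mathbf y_i=(y_{ij})_j$ and $\mathbf g_i=(g(\mathbf x_{ij}))_j$. If visits are recorded chronologically, first permute them at random. Define

$$\mathbf Z_i=\Big(\prod_{b=1}^{p}(t_{ij}-t_{ib})\Big)_{1\le j\le\ell+1,\ 0\le p\le\ell},\qquad \mathbf V_i=3\mathbf Z_i\mathbf Z_i^t+\sigma^2\mathbf I .$$

By Newton's interpolation formula, $(v_i(t_{ij}))_j=\mathbf Z_i\mathbf b_i$, where $\mathbf b_i$ contains the divided differences of $v_i$. A divided difference of order $p$ is an average of $v_i^{(p)}/p!$. Given the design, we therefore have $E|\mathbf b_i|^2\le\sum_p(p!)^{-2}<3$, so $\mathbf V_i$ dominates the conditional covariance of $\mathbf y_i$. The working model is thus the semiparametric model of [9] with polynomial random effects.

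For weight vectors $\boldsymbol\lambda_i\in\mathbb R^{\ell+1}$, consider

$$\sup_{\|g\|_\alpha\le1}\Big\{\sum_{i=1}^q\boldsymbol\lambda_i^t\mathbf g_i-g(\mathbf x_0)\Big\}^2+\sum_{i=1}^q\boldsymbol\lambda_i^t\mathbf V_i\boldsymbol\lambda_i . \tag{3.1}$$

This has the form of the exact bootstrap mean squared error in [9], with the pilot bias replaced by its worst case. It is strictly convex almost surely. Let $\widehat{\boldsymbol\lambda}_i$ be the minimizing weights and $\widehat R$ the minimum, and put

$$\widehat m(\mathbf x_0)=\sum_{i=1}^q\widehat{\boldsymbol\lambda}_i^t\mathbf y_i .$$

Choosing weights in this way is the minimax linear principle of [8,19]; see [2] for its use in inference. What is new is the size of $\widehat R$ in model (1.1).

**Theorem 2.** *Assume A1–A4 and (2.1). Given the design, the mean squared error of $\widehat m(\mathbf x_0)$ is at most $\widehat R$. Moreover:*

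*(a) if $0\le\sigma\le\rho_q^{\ell/(2\alpha)}$, then $E\widehat R\le C\rho_q$;*

*(b) if $\alpha>\ell+k/2$, then $E\widehat R\le C\{\rho_q+(\sigma/q)^{2\alpha/(2\alpha+k)}\}$ for all $0\le\sigma\le1$.*

**Corollary 2.** *Under the assumptions of Theorem 2, fix $0<\gamma<1/2$. For every $q$, the interval*

$$\widehat m(\mathbf x_0)\pm(\widehat R/\gamma)^{1/2}$$

*covers $m(\mathbf x_0)$ with conditional probability at least $1-\gamma$. In case (a) its expected length is $O(\rho_q^{1/2})$. Every interval with coverage at least $1-\gamma$ throughout A3 has maximal expected length at least $c\rho_q^{1/2}$.*

The interval is conservative, but it accounts for the bias and needs neither undersmoothing nor resampling.

## 4. Conclusions

For accurately measured responses and smooth random effects, within-subject correlation changes the exponent in multivariate nonparametric regression. Formula (2.2) gives the change for general smooth covariate dynamics. It separates covariates that the usual theory treats alike: a freely moving covariate costs one visit, its running integral costs two, and a baseline covariate cannot be removed.

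The gain comes from subjects whose visits happen to be close together, so the results do not cover schedules with a minimum gap. The bounds in (2.3) differ by a logarithm in the noise term when $\ell\ge2$. For $\alpha\le\ell+k/2$ and noise above the level in Theorem 2(a), our upper bound uses the law of the design. We have not studied adaptation to $\alpha$, $\beta$ and $\sigma$, or numerical performance.

## Appendix

Constants may depend on $k,N,\alpha,\beta,\mathbf x_0$ and the law of the design. They never depend on $q$, $\sigma$, the scales $r,h$, or the function $g$. We write $A\asymp B$ if $A/B$ is bounded above and below by such constants. It suffices to treat large $q$, because $\widehat R\le1$ and $\mathcal R_q\le1$, and $\mathcal R_q$ is nonincreasing in $q$.

### A.1. Appendix A: local geometry of the covariate paths

Write $e^{sY}$ for the flow of $Y$, and give a monomial $\xi^\nu$ the *weight* $\sum_a\nu_a\omega_a$. We use two standard facts.

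**(G1)** (Privileged coordinates; [3], [12, Section 2.1].) Let finitely many smooth fields have finite costs $\omega_1,\dots,\omega_n$ at a point of $\mathbb R^n$. There are smooth coordinates $\xi$, centered at that point, in which the Taylor series of the $a$th component of each field contains only monomials of weight at least $\omega_a-1$. Keeping the monomials of weight exactly $\omega_a-1$ gives fields $\widehat Y$ whose brackets span $\mathbb R^n$ at the origin.

**(G2)** ([13], [1, Section 3.2].) Let the brackets of a family of smooth fields span $\mathbb R^n$ at the origin. Every neighborhood of $0\in\mathbb R^n$ contains a point $s^*$ at which, for suitable members $X_1,\dots,X_n$, the map $s\mapsto e^{s_nX_n}\cdots e^{s_1X_1}0$ has an invertible derivative.

By A4 and the Frobenius theorem, there is a chart centered at $\mathbf x_0$ whose last $k-\dim\mathcal L_\infty(\mathbf x_0)$ coordinates are constant along all fields in $\mathcal Y$. These coordinates have infinite cost, and a monomial involving one of them has infinite weight.

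Choose finitely many members of $\mathcal Y$ whose Taylor polynomials at $\mathbf x_0$, of order equal to the largest finite cost, span those of all members. They have the same costs as $\mathcal Y$. Apply (G1) to them on the leaf through $\mathbf x_0$, and keep the constant coordinates unchanged. The vanishing of Taylor coefficients in (G1) is a linear condition on these Taylor polynomials, so it holds for every $Y\in\mathcal Y$. We use the resulting coordinates $\xi$ from now on. They change volumes and Hölder norms by bounded factors.

Fix a small $h_0\le1/2$. For $0<r\le h\le h_0$, with $h^\infty=0$, define

$$b_a=\max(h^{\omega_a},r),\qquad B_h=\{|\xi_a|\le b_a,\ a=1,\dots,k\}\subset U .$$

Let $\mathcal C=[-1,1]^k$, and let $T_h:\mathcal C\to B_h$ be given by $T_h\zeta=(b_a\zeta_a)_a$. The field $hY$ becomes the field $Y^h$ on $\mathcal C$ with components $(h/b_a)Y_a(T_h\zeta)$. Since all $b_a\le h$, there is $K_0\ge1$ such that $|t-t_0|\le K_0\eta h$ on $\eta B_h$, for every $0<\eta\le1$.

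There is a unique $J\in\{1,\dots,k\}$ with

$$h^{\omega_{J+1}}<r\le h^{\omega_J}. \tag{A.1}$$

Split $\zeta=(\zeta',\zeta'')$ after coordinate $J$. The first $J$ components of $\widehat Y$ depend only on $\zeta'$ and define a field $\widehat Y'$ on $\mathbb R^J$. Projection preserves brackets, so the brackets of these fields span $\mathbb R^J$ at the origin.

**Lemma 1.** *Under (A.1), put $\epsilon_h=h+h^{\omega_{J+1}}/r$. For every $p$, uniformly in $Y\in\mathcal Y$,*

$$\|Y^h-(\widehat Y',0)\|_{C^p(\mathcal C)}\le C_p\epsilon_h .$$

*In particular, $Y^h$ and each of its derivatives are uniformly bounded.*

**Proof.** Components of infinite cost vanish. For the others, Taylor's formula writes $Y_a-\widehat Y_a$ as a finite sum of monomials of weight at least $\omega_a$, multiplied by functions with uniformly bounded derivatives.

A monomial of weight $w$ satisfies $b^\nu\le\max(h^w,r)$. After rescaling, each remainder term therefore carries a factor $hb^\nu/b_a\le h$. For the monomials of $\widehat Y_a$, this factor equals one if $a\le J$. If $a>J$, it is at most $\max(h^{\omega_a}/r,h)\le\epsilon_h$. Finally, $\epsilon_h\le2$. ∎

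Let $\mathcal H=\{2^{-j}h_0:j\ge0\}\cap[r,h_0]$. For $h=r^u$ we have $h^\ell/|B_h|\asymp r^{-f(u)}$, where

$$f(u)=\sum_{a=1}^k\min(u\omega_a,1)-\ell u,\qquad 0<u\le1 .$$

Extend $f$ continuously to zero. It is concave and piecewise linear, with integer slopes $\sum_{a:\,u\omega_a<1}\omega_a-\ell$. Its maximum is $f(1/\omega_{a^*+1})=d$, and it has a flat piece exactly when $\iota=1$. Summing geometric series gives

$$W(r):=\sum_{h\in\mathcal H}\frac{h^\ell}{|B_h|}\asymp r^{-d}\log^\iota(1/r). \tag{A.2}$$

The largest term has order $r^{-d}$. When $\iota=1$, a run of $\asymp\log(1/r)$ consecutive terms has this order.

### A.2. Appendix B: recovering a point value from differences

Put $H=\max(h,h_0\sigma^{1/\ell})$. For a small fixed $\eta>0$, let $E_{ih}$ be the event

$$\mathbf x_{i1}\in\eta B_h,\qquad t_{i,b+1}-t_0\in\eta H\,[2b,2b+1]\quad(b=1,\dots,\ell).$$

By Lemma 1 we can choose $\eta$ so that every integral curve through $\eta B_h$ stays in $B_H$ for $|t-t_0|\le(K_0+2\ell+1)\eta H$.

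Let $D_ig$ be $g(\mathbf x_{i1})$ minus the value at $t_{i1}$ of the polynomial of degree less than $\ell$ that interpolates $g(\mathbf x_i(\cdot))$ at $t_{i2},\dots,t_{i,\ell+1}$. On $E_{ih}$ the interpolation coefficients are bounded. By A1 and A2, $P(E_{ih})\asymp|B_h|H^\ell$. Define

$$\Omega_h(g)^2=E\{(D_ig)^2\mid E_{ih}\},\qquad A_h(g)=\|g\circ T_h\|_{L_2(\mathcal C)} .$$

**Lemma 2.** *If $\|g\|_\alpha\le1$ and $0<r\le h_0$, then*

$$|g(\mathbf x_0)|+\max_{h\in\mathcal H}A_h(g)\le C\Big\{r^\alpha+A_{h_0}(g)+\sum_{h\in\mathcal H}\Omega_h(g)\Big\}. \tag{A.3}$$

**Proof.** We drop $g$ from the notation. Fix $J$, let $\mathcal H_J$ be the set of $h\in\mathcal H$ satisfying (A.1), and write $G_h=g\circ T_h$.

*Step 1. Reduction to the first $J$ coordinates.* Let $\mathbf G_h(\zeta')$ be the vector of moments

$$\int_{|\zeta''|_\infty\le\eta/2}G_h(\zeta',\zeta'')(\zeta'')^\nu\,d\zeta'',\qquad|\nu|<\alpha .$$

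If $J=k$, take $\mathbf G_h=G_h$. The last $k-J$ coordinates are scaled by $r$, and $\alpha\ge1$. Hence $G_h(\zeta',\cdot)$ is within $Cr^\alpha$ of a polynomial of degree less than $\alpha$ in the Lipschitz norm, in which we include the supremum. Equivalence of norms on polynomials gives

$$\|G_h(\zeta',\cdot)\|_{\rm Lip}\le C\{|\mathbf G_h(\zeta')|+r^\alpha\}. \tag{A.4}$$

Let $\mu_h$ be the mean of $\mathbf G_h$ on $[-1,1]^J$, and let $o_h$ be the $L_2$ norm of $\mathbf G_h-\mu_h$ there. By (A.4) and the Cauchy–Schwarz inequality,

$$|\mu_h|+o_h+r^\alpha\asymp A_h+r^\alpha. \tag{A.5}$$

*Step 2. A smoother built from the flows.* Apply (G2) to the fields $\widehat Y'$. This gives $Y_1^*,\dots,Y_J^*\in\mathcal Y$ and a point $s^*$ as close to zero as we wish. For fields $Y_p\in\mathcal Y$, put

$$\Phi_s(\zeta)=e^{s_JY_J^h}\cdots e^{s_1Y_1^h}\zeta,\qquad\widehat\Phi_s(\zeta')=e^{s_J\widehat Y_J'}\cdots e^{s_1\widehat Y_1'}\zeta' ,$$

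and split $\Phi_s=(\Phi_s',\Phi_s'')$. By Lemma 1 and the inverse function theorem, there are neighborhoods $\mathcal N_p$ of $Y_p^*$ in $\mathcal Y$, open intervals $I_p\ni s_p^*$, and constants $\epsilon_0>0$ and $0<\theta_0\le\eta/2$ such that the following holds for $Y_p\in\mathcal N_p$ and $\epsilon_h\le\epsilon_0$.

- For $s\in\prod_pI_p$, the successive flows started in $(\eta/2)\mathcal C$ remain in $\eta\mathcal C$.
- If also $|\zeta'|_\infty\le\theta_0$, the maps $s\mapsto\Phi_s'(\zeta)$ and $s\mapsto\widehat\Phi_s(\zeta')$ are diffeomorphisms of $\prod_pI_p$ onto their images. They and their inverses have uniformly bounded first and second derivatives.

Moreover, these two maps differ by $O(\epsilon_h)$ in $C^2$, and $|\Phi_s''(\zeta)-\zeta''|\le C\epsilon_h$.

Fix $K_p\in C_c^\infty(I_p)$ with integral one and vanishing moments of orders $1,\dots,\ell-1$. Define

$$S_pG(\zeta)=\int K_p(s)\,G(e^{sY_p^h}\zeta)\,ds,\qquad S=S_1\cdots S_J .$$

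We now choose the fields $Y_p$. On $E_{ih}$, the residual $D_ig$ is a function $\Delta_{Y,\boldsymbol\tau}(\mathbf x)$ of $Y=Y_i$, of $\boldsymbol\tau=(t_{i2},\dots,t_{i,\ell+1})$ and of $\mathbf x=\mathbf x_{i1}$. For fixed $Y$ and $\boldsymbol\tau$, the function $g-\Delta_{Y,\boldsymbol\tau}$ is a polynomial in time of degree less than $\ell$ along each integral curve of $Y$.

Since $\Pi(\mathcal N_p)>0$, assumptions A1 and A2 allow us to choose $Y_p\in\mathcal N_p$ and $\boldsymbol\tau_p$ so that $\Delta_p=\Delta_{Y_p,\boldsymbol\tau_p}\circ T_h$ satisfies

$$\|\Delta_p\|_{L_2(\eta\mathcal C)}\le C\Omega_h .$$

The choice may depend on $g$ and $h$, but the constants do not. The moment conditions give $(I-S_p)G_h=(I-S_p)\Delta_p$. The identity

$$I-S=\sum_{p=1}^JS_1\cdots S_{p-1}(I-S_p)$$

requires no commutation. As the flows and their inverses have bounded Jacobians, it yields

$$\|G_h-SG_h\|_{L_2((\eta/2)\mathcal C)}\le C\Omega_h. \tag{A.6}$$

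*Step 3. Contraction of the oscillation.* Let $\zeta\in(\eta/2)\mathcal C$ with $|\zeta'|_\infty\le\theta_0$. Let $\varphi(\zeta;\cdot)$ and $\widehat\varphi(\zeta';\cdot)$ be the densities of the images of the signed measure $\prod_pK_p(s_p)\,ds$ under $s\mapsto\Phi_s'(\zeta)$ and $s\mapsto\widehat\Phi_s(\zeta')$. They integrate to one. Because the $K_p$ are smooth and compactly supported, the change of variables formula gives

$$|\varphi(\zeta;u)-\widehat\varphi(\zeta';u)|\le C\epsilon_h,\qquad|\widehat\varphi(\zeta';u)-\widehat\varphi(0;u)|\le C|\zeta'| .$$

In $SG_h(\zeta)=\int\prod_pK_p(s_p)\,G_h(\Phi_s(\zeta))\,ds$, first replace $\Phi_s''$ by $\zeta''$, and then replace $\varphi$ by $\widehat\varphi$. By (A.4), each replacement costs at most $C\epsilon_h(A_h+r^\alpha)$. Taking moments in $\zeta''$ and using (A.6), we obtain on $|\zeta'|_\infty\le\theta_0$

$$\mathbf G_h(\zeta')=\int\widehat\varphi(\zeta';u)\mathbf G_h(u)\,du+\mathbf e(\zeta'),\qquad\|\mathbf e\|_{L_2}\le C\{\Omega_h+\epsilon_h(A_h+r^\alpha)\}.$$

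Subtracting $\mu_h$ inside the integral shows that the integral differs from its value at $\zeta'=0$ by at most $C|\zeta'|\,o_h$.

If $\theta\le\theta_0$ and $\theta h\in\mathcal H_J$, then $\mathbf G_{\theta h}(\zeta')=\mathbf G_h((\theta^{\omega_a}\zeta_a)_{a\le J})$. Consequently

$$o_{\theta h}\le C_1\theta\,o_h+C_\theta\{\Omega_h+\epsilon_h(A_h+r^\alpha)\},\qquad|\mu_{\theta h}-\mu_h|\le C_\theta\,o_h,$$

where $C_1$ does not depend on $\theta$. Fix a negative power of two $\theta\le\theta_0$ with $C_1\theta\le1/2$, and put $u_h=|\mu_h|+2C_\theta o_h+r^\alpha$. By (A.5), $u_h\asymp A_h+r^\alpha$, and

$$u_{\theta h}\le(1+C\epsilon_h)u_h+C\Omega_h. \tag{A.7}$$

*Step 4. Iteration.* Within $\mathcal H_J$, halving $h$ at least halves $\epsilon_h$. Thus $\sum_{h\in\mathcal H_J}\epsilon_h\le4$, and $\epsilon_h>\epsilon_0$ for only a bounded number of the largest scales. Iterate (A.7) from the first remaining scale. The product of the factors $1+C\epsilon_h$ is bounded.

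The initial, intermediate and final scales skipped by this iteration are reached by a bounded number of uses of the trivial inequality $A_{h/2}\le CA_h$. The same inequality passes from one of the at most $k$ sets $\mathcal H_J$ to the next. This proves the bound for $\max_hA_h$.

At the smallest $h\in\mathcal H$, all $b_a$ lie in $[r,2r]$. Taylor approximation and equivalence of norms on polynomials then give $|g(\mathbf x_0)|\le C(A_h+r^\alpha)$. ∎

### A.3. Appendix C: upper bounds

We use the following form of the Hahn–Banach theorem.

**(HB)** Let $T$ be a linear map into a Hilbert space, and suppose that $|g(\mathbf x_0)|\le A\|g\|_\alpha+B\|Tg\|$ for all $g$. Then some $\mathbf c$ with $\|\mathbf c\|\le B$ satisfies $|g(\mathbf x_0)-\langle\mathbf c,Tg\rangle|\le A\|g\|_\alpha$ for all $g$.

To see this, extend the functional $(g,Tg)\mapsto g(\mathbf x_0)$ from the graph of $T$ to the product space.

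Put $\mathcal I_i(g)=\mathbf g_i^t\mathbf V_i^{-1}\mathbf g_i$. We need three bounds:

$$\mathcal I_i(g)\le C\|g\|_\ell^2,\qquad g(\mathbf x_{i1})^2\le4\mathcal I_i(g),\qquad(D_ig)^2\le CH^{2\ell}\mathcal I_i(g)\ \text{ on }E_{ih}. \tag{A.8}$$

The first holds because $\mathbf Z_i^{-1}\mathbf g_i$ consists of divided differences of $g(\mathbf x_i(\cdot))$ of orders at most $\ell$. The others follow from $(\mathbf d^t\mathbf g_i)^2\le(\mathbf d^t\mathbf V_i\mathbf d)\,\mathcal I_i(g)$. For the second, take $\mathbf d$ to be the first unit vector. For the third, write $D_ig=\mathbf d^t\mathbf g_i$. On $E_{ih}$ we have $|\mathbf d|\le C$ and

$$\mathbf d^t\mathbf Z_i=\Big(0,\dots,0,\prod_{b=1}^\ell(t_{i1}-t_{i,b+1})\Big),$$

so $\mathbf d^t\mathbf V_i\mathbf d\le C(H^{2\ell}+\sigma^2)\le CH^{2\ell}$.

**Proof of the upper bounds in Theorem 1.** By (A.8),

$$\Omega_h^2\le C\frac{H^\ell}{|B_h|}E\{\mathcal I_1(g)1_{E_{1h}}\},\qquad A_{h_0}^2\le\frac{C}{|B_{h_0}|}E\,\mathcal I_1(g). \tag{A.9}$$

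For the scales with $H=h$, the events $E_{1h}$ are disjoint, because their conditions on $t_{12}$ are. By the Cauchy–Schwarz inequality, these scales and $A_{h_0}$ contribute at most $C\{W(r)E\,\mathcal I_1(g)\}^{1/2}$ to (A.3). For the other scales, $H^\ell\le\sigma$ and $|B_h|\ge c\,hr^{k-1}$, so their contributions are bounded by a geometric series. With $W_\sigma=W(r)+\sigma r^{-k}$, Lemma 2 and homogeneity give

$$|g(\mathbf x_0)|\le Cr^\alpha\|g\|_\alpha+C\{W_\sigma E\,\mathcal I_1(g)\}^{1/2}.$$

Apply (HB) to $Tg=\mathbf V_1^{-1/2}\mathbf g_1$, viewed as a square integrable function of the observed design of one subject. We obtain i.i.d. vectors $\mathbf c_i$, each a function of the design of subject $i$, such that $L_i(g)=\mathbf c_i^t\mathbf V_i^{-1/2}\mathbf g_i$ satisfies

$$|g(\mathbf x_0)-EL_i(g)|\le Cr^\alpha\|g\|_\alpha,\qquad E|\mathbf c_i|^2\le CW_\sigma. \tag{A.10}$$

The estimator $q^{-1}\sum_i\mathbf c_i^t\mathbf V_i^{-1/2}\mathbf y_i$ has bias $O(r^\alpha)$. Each summand has second moment at most $E[|\mathbf c_i|^2\{\mathcal I_i(m)+1\}]$, which is $O(W_\sigma)$ by (A.8) and $\alpha\ge\ell$. Its mean squared error is therefore at most $C(r^{2\alpha}+W_\sigma/q)$. Choose

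$$r^{2\alpha}=\rho_q+(\sigma/q)^{2\alpha/(2\alpha+k)} .$$

Then $W_\sigma/q\le Cr^{2\alpha}$ by (A.2). ∎

**Proof of Theorem 2.** The conditional bound follows from (3.1), since $\mathbf V_i$ dominates the conditional covariance.

*Part (b).* We compare with the weights in (A.10), a device also used in [11]. Choose $s$ with $\ell+k/2<s<\alpha$. The Hölder space of order $\alpha$ embeds in the Sobolev space $H^s(\mathcal X)$, which embeds in $C^\ell(\mathcal X)$. By (A.8), the $L_i$ are i.i.d. elements of the Hilbert dual of $H^s(\mathcal X)$, with norms at most $C|\mathbf c_i|$. Hence

$$E\sup_{\|g\|_\alpha\le1}\Big\{\frac1q\sum_iL_i(g)-EL_1(g)\Big\}^2\le CW_\sigma/q .$$

Inserting $\boldsymbol\lambda_i=q^{-1}\mathbf V_i^{-1/2}\mathbf c_i$ in (3.1) gives $E\widehat R\le C(r^{2\alpha}+W_\sigma/q)$. The same choice of $r$ proves (b).

*Part (a).* Let $r_q=\rho_q^{1/(2\alpha)}$ and fix $r\in[r_q,h_0]$. Since $\sigma\le r^\ell$, we have $H=h$ for all $h\in\mathcal H$. On $E_{ih}$, all the retained visits therefore lie in $B_h$. Also $d\ge f(1)=k-\ell$, so $2\alpha+d\ge k+\ell$ and

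$$qr_q^{k+\ell}\ge c. \tag{A.11}$$

Define

$$\widehat\Omega_h(g)^2=\frac1{qP(E_{1h})}\sum_i1_{E_{ih}}(D_ig)^2,\qquad\kappa_h=\kappa\,(r/h)^{1/(2k+4)},$$

where $\kappa<1$ is a small constant. Cut $B_h$ into congruent cells with sides between $\kappa_hr/2$ and $\kappa_hr$. Let $\mathcal P_h$ be the space of piecewise polynomials of degree less than $\alpha$ on these cells. Its dimension satisfies

$$M_h\asymp|B_h|(\kappa_hr)^{-k}\le C_\kappa(h/r)^{k+1},$$

and $\|\pi\|_\infty^2\le CM_hA_h(\pi)^2$ for $\pi\in\mathcal P_h$.

On $\mathcal P_h$, the quadratic form $\widehat\Omega_h^2+\kappa_h^2A_h^2$ is a sum of $q$ i.i.d. nonnegative forms. Its expectation is $\Omega_h^2+\kappa_h^2A_h^2$. Each summand is at most $\vartheta_h$ times this expectation, where

$$\vartheta_h=\frac{CM_h}{qP(E_{1h})\kappa_h^2}\le\frac{C_\kappa}{qr^{k+\ell}(h/r)^{\ell-1/2}} .$$

The matrix Chernoff inequality [21] states that such a sum dominates half its expectation, except with probability at most $M_he^{-1/(8\vartheta_h)}$. By (A.11), these probabilities add up over $h\in\mathcal H$ to at most $C_\kappa\exp(-c_\kappa qr^{k+\ell})$.

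Every $g$ with $\|g\|_\alpha\le1$ is uniformly within $C(\kappa_hr)^\alpha\le C\kappa_hr^\alpha$ of a member of $\mathcal P_h$. Outside the exceptional event, we thus have for all such $g$ and all $h\in\mathcal H$

$$\Omega_h(g)\le\sqrt2\,\widehat\Omega_h(g)+C\kappa_h\{A_h(g)+r^\alpha\},$$

with $C$ independent of $\kappa$. Apply the same argument at $h=h_0$, with the event $\{\mathbf x_{i1}\in B_{h_0}\}$ and with $g(\mathbf x_{i1})$ in place of $D_ig$. Outside an event obeying the same probability bound,

$$A_{h_0}(g)\le C\Big\{\frac1{q|B_{h_0}|}\sum_ig(\mathbf x_{i1})^2\Big\}^{1/2}+C\kappa\{A_{h_0}(g)+r^\alpha\}.$$

Insert these bounds in (A.3). Since $\sum_h\kappa_h\le C\kappa$, the terms involving $A_h$ are absorbed by the left side once $\kappa$ is small enough. The bounds (A.9) and the Cauchy–Schwarz step after them hold equally for sample averages. Therefore, for all $g$,

$$|g(\mathbf x_0)|\le Cr^\alpha\|g\|_\alpha+C\Big\{\frac{W(r)}q\sum_i\mathcal I_i(g)\Big\}^{1/2}.$$

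We have $W(r)/q\le Cr^{2\alpha}$. Applying (HB) with $Tg=(\mathbf V_i^{-1/2}\mathbf g_i)_{i\le q}$ shows that $\widehat R\le Cr^{2\alpha}$ outside the exceptional events. Taking $r=zr_q$ and using (A.11), we get

$$P(\widehat R>Cz^{2\alpha}\rho_q)\le Ce^{-cz},\qquad1\le z\le h_0/r_q .$$

As $\widehat R\le1$, this extends to all $z\ge1$ after enlarging $C$. Integration proves (a). ∎

### A.4. Appendix D: lower bounds

Let the errors be $N(0,\sigma^2)$. Let $v_i$ be stationary Gaussian with spectral density a small multiple of $(1+\lambda^2)^{-\beta-3/4}$. This process satisfies A3, and its reproducing kernel Hilbert space is $H^{\beta+3/4}(\mathbb R)$, with norm denoted by $\|\cdot\|_*$.

We now use all $N$ visits and drop the subject index. Let $\boldsymbol\Gamma$ be the covariance matrix of $v$ at the visit times. Then $\mathbf g^t\boldsymbol\Gamma^{-1}\mathbf g$ is the least value of $\|u\|_*^2$ among functions with $u(t_j)=g(\mathbf x_j)$ for all $j$. The Kullback–Leibler divergence between the samples under $m=g$ and $m=0$ is

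$$\mathrm{KL}=\frac q2\,E\{\mathbf g^t(\boldsymbol\Gamma+\sigma^2\mathbf I)^{-1}\mathbf g\}.$$

If $\|g\|_\alpha\le1$ and $\mathrm{KL}\le C$, the two-point bound [22, Chapter 2] gives $\mathcal R_q(\sigma)\ge c\,g(\mathbf x_0)^2$.

Fix $\psi\in C_c^\infty((-1,1)^k)$ with $\psi(0)=1$, and put $\psi_h=\psi\circ T_h^{-1}$, extended by zero. Since all $b_a\ge r$, we have $\|\psi_h\|_\alpha\le Cr^{-\alpha}$. Write $\Lambda_h^2=\boldsymbol\psi_h^t\boldsymbol\Gamma^{-1}\boldsymbol\psi_h$. Label the visit times $\tau_0,\dots,\tau_{N-1}$ so that the distances $\delta_b=|\tau_b-t_0|$ increase. Put $\delta_N=1$ and $\bar\delta_b=\max(\delta_b,h)$.

**Lemma 3.** *For $r\le h\le h_0$,*

$$\Lambda_h\le C\,1\{\mathbf x_j\in B_h\text{ for some }j\}\ \bar\delta_{\ell+1}^{-1/4}\prod_{b=1}^\ell\bar\delta_b^{-1}. \tag{A.12}$$

*For $r\le h'\le h\le h_0$,*

$$E\,\Lambda_h\Lambda_{h'}\le C|B_{h'}|\{h^{-1}\log(eh/h')\}^\ell. \tag{A.13}$$

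**Proof.** If no visit lies in $B_h$, then $\Lambda_h=0$. The function $\Psi(t)=\psi_h(\mathbf x(t))$ is supported in $|t-t_0|\le K_0h$, and Lemma 1 gives $|\Psi^{(p)}|\le C_ph^{-p}$. Its divided differences satisfy

$$|[\tau_0,\dots,\tau_p]\Psi|\le C\prod_{b=1}^p\bar\delta_b^{-1}. \tag{A.14}$$

Indeed, a node $\tau_b$ with $b\ge1$ and $\delta_b>2K_0h$ can be removed by dividing $\Psi$ by $t-\tau_b$. This multiplies the derivative bounds by $C/\delta_b$. If a divided difference of order $j$ remains after all such removals, it is $O(h^{-j})$, which proves (A.14).

Let $\pi$ be the polynomial of degree at most $\ell$ that interpolates $\Psi$ at $\tau_0,\dots,\tau_\ell$. If $N=\ell+1$, multiply $\pi$ by a fixed smooth cutoff equal to one on $[0,1]$. Newton's formula and (A.14) then give (A.12).

If $N>\ell+1$, then $\ell=\beta$. Suppose that $u$ is supported in an interval of length $O(\delta)$, where $\delta\le1$, and that $|u^{(p)}|\le A\delta^{-p}$ for $p\le\beta+1$. Interpolation between $L_2$ and $H^{\beta+1}$ gives $\|u\|_*\le CA\delta^{-\beta-1/4}$.

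If $\delta_{\ell+1}\le2K_0h$, apply this to $u=\Psi$ with $\delta=h$. Otherwise take $\delta=\delta_{\ell+1}$ and $u(t)=\pi(t)\chi((t-t_0)/\delta)$, where $\chi$ is smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. This $u$ interpolates $\Psi$ at all visits, since both vanish at every visit farther than $\delta/2$ from $t_0$. By (A.14) we may take $A=C\delta^\ell\prod_{b=1}^\ell\bar\delta_b^{-1}$. This proves (A.12).

For (A.13), bound the product of the indicators by $\sum_j1\{\mathbf x_j\in B_{h'}\}$. For each $j$, $\delta_b$ is at least the $b$th smallest distance among the other visits. Those visit times are independent of $\mathbf x_j$ and have bounded densities, and $P(\mathbf x_j\in B_{h'})\le C|B_{h'}|$. Sum over their possible orderings, and use

$$\int_0^1\frac{dt}{\max(t,h)\max(t,h')}\le\frac{C\log(eh/h')}h,\qquad\int_0^1t^{-1/2}\,dt<\infty .$$

This gives (A.13). ∎

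**Proof of the lower bounds in Theorem 1.** Take $r=\rho_q^{1/(2\alpha)}$. By the statements following (A.2), there is a set $\mathcal H^*$ of $L\asymp\log^\iota q$ consecutive scales on which $|B_h|h^{-\ell}\asymp r^d$. For a small constant $c_0$, the function

$$g=\frac{c_0r^\alpha}L\sum_{h\in\mathcal H^*}\psi_h$$

has $\|g\|_\alpha\le1$ and $g(\mathbf x_0)=c_0r^\alpha$. By the triangle inequality and (A.13),

$$\mathrm{KL}\le\frac{Cc_0^2qr^{2\alpha+d}}{L^2}\sum_{\substack{h,h'\in\mathcal H^*\\h'\le h}}\Big\{\frac{h'}h\log\frac{eh}{h'}\Big\}^\ell\le\frac{Cc_0^2qr^{2\alpha+d}}L\le Cc_0^2. \tag{A.15}$$

Hence $\mathcal R_q(\sigma)\ge c\rho_q$ for every $\sigma$.

For the noise term, let $\sigma>0$. Take $h=r$ and $g=c_0r^\alpha\psi_r$, where now

$$r^{2\alpha+k}=\frac{\sigma}{q\log^{\ell-1}(e/\sigma)} .$$

The form $\boldsymbol\psi_r^t(\boldsymbol\Gamma+\sigma^2\mathbf I)^{-1}\boldsymbol\psi_r$ is at most $\min(\Lambda_r^2,C\sigma^{-2})$. By (A.12) and the argument for (A.13), its expectation is at most

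$$Cr^kE\min\{\sigma^{-2},(U_1\cdots U_\ell)^{-2}\},$$

where the $U_b$ are independent and uniform on $[0,1]$. Their product has density $\log^{\ell-1}(1/u)/(\ell-1)!$, so this is at most $Cr^k\sigma^{-1}\log^{\ell-1}(e/\sigma)$. Thus $\mathrm{KL}\le C$ and $\mathcal R_q(\sigma)\ge cr^{2\alpha}$. Combining the two bounds completes the proof. ∎

**Proof of Corollary 2.** Coverage follows from Markov's inequality applied to the squared error. The upper bound on the length follows from Theorem 2(a) and Jensen's inequality.

For the lower bound, choose $c_0$ in (A.15) so small that, by Pinsker's inequality, the two sample distributions are within $(1-2\gamma)/2$ in total variation. Under $m=0$, any valid interval then contains both $0$ and $c_0\rho_q^{1/2}$ with probability at least $(1-2\gamma)/2$. ∎
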